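# A Fourth-Power Law For Fitting Jump Regression Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regression surfaces of bounded variation observed on an $n\times n$ grid, the minimax mean squared error (MSE) is known to be $1/n$ up to logarithmic factors. We determine how well a fixed surface can be fitted as the grid is refined. The grid is translated by a known uniform sub-pixel shift, the errors are sub-Gaussian with a known scale, and the MSE is taken at the design points. A penalized least squares procedure with local piecewisely linear fits is constructed. Let $r_k$ be $n$ times its MSE at $n=2^k$. For a piecewise $C^2$ surface on finitely many rectifiable Jordan regions, with arbitrary singular points, we show that $\sum_k r_k^4<\infty$. For any bounded surface of bounded variation, we show that $r_k\le A_k+\sqrt k\,B_k$ with $A\in\ell^4$ and $B\in\ell^1$. Hence the MSE of every such surface is $o(n^{-1}(\log n)^{-1/4})$ along a set of $k$ of density one. With Gaussian errors these bounds are optimal among all procedures: for every weight sequence $w\ge0$, the minimax value of $\sum_k w_kr_k$ over a sufficiently large variation ball has the exact order $\|w\|_{4/3}+\sup_k\sqrt k\,w_k$. The procedure involves a combinatorial search, for which no fast algorithm is claimed.

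**Key Words:** Bounded variation; Image reconstruction; Jump location curves; Jump-preserving surface estimation; Singular points; Traveling salesman theorem; Wedgelets.

## 1 Introduction

This paper concerns the fitting of a regression surface whose jumps lie on curves about which almost nothing is known. In an image or an elevation map, such jump location curves (JLCs) may be numerous and rough, and they may cross, touch or end. The question is how accurately the whole surface can be recovered when none of these features is excluded.

Consider the model

$$z_{ij}=f(x_i,y_j)+\epsilon_{ij},\qquad (x_i,y_j)=\Big(\frac{i-U_1}{n},\frac{j-U_2}{n}\Big),\qquad i,j=1,\dots,n, \tag{1.1}$$

where $f$ is defined on $\Omega=[0,1]^2$. The errors are independent and satisfy $Ee^{t\epsilon_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$, with $\sigma>0$ fixed and known. The shift $(U_1,U_2)$ is uniform on $[0,1)^2$, independent of the errors, and observed. It makes the model meaningful for surfaces that are defined only almost everywhere. Accuracy is measured by

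$$\mathrm{MSE}_n(\widehat f,f)=E\,\frac1{n^2}\sum_{i,j}\big(\widehat f(x_i,y_j)-f(x_i,y_j)\big)^2 .$$

We extend $f$ by zero outside $\Omega$ and write $V(f)$ for its total variation on $\mathbb R^2$. For an indicator function, $V(f)$ is the perimeter of the region.

Qiu (2004) proposed fitting a plane in each of the four quadrants around a point and comparing the residual sums of squares. His aim was to dispense with assumptions on the number and smoothness of the JLCs. He asked only for one-sided tangent lines, and obtained convergence at each fixed point away from the singular points. This raises two questions. Can the singular points be included? And what is the mere existence of tangents worth for the error of the whole surface?

A worst-case analysis at one sample size suggests that it is worth nothing. For Lipschitz JLCs the minimax MSE has order $1/n$ (Korostelev and Tsybakov 1993; Arias-Castro, Salmon and Willett 2012). For a ball of functions of bounded variation it is $1/n$ up to logarithms, on a grid and in the corresponding white noise model (Hütter and Rigollet 2016; Sadhanala, Wang and Tibshirani 2016; del Álamo, Li and Munk 2021). Faster rates have been proved under further structure. Donoho (1999), Candès and Donoho (2002) and Willett and Nowak (2003) use JLCs with Hölder continuous tangents. Chatterjee and Goswami (2021) and Zhang (2026) use partitions into axis-parallel rectangles.

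However, the least favorable surface changes with $n$, while the surface being measured does not. A curve of finite length cannot be rough at every scale: by the traveling salesman theorem of Jones (1990), its deviations from straight lines are square summable. We show that this limits the error of the fitted surface, and we find the exact limit. The normalized errors $n\,\mathrm{MSE}_n$ at dyadic sample sizes have summable fourth powers, apart from a term caused by small isolated specks. No procedure can do better.

Several earlier ideas are used. Dyadic squares cut by lines are the wedgelets of Donoho (1999), and linear fits on them are the platelets of Willett and Nowak (2003). Predicting the line in a square from that in its parent appears in Chandrasekaran *et al.* (2009). Tree coding to avoid logarithms appears in Cohen *et al.* (2001). Gaps between minimax and fixed-function rates were studied by Brown, Low and Zhao (1997) and Antos, Györfi and Kohler (2000). The exponents $4$ and $4/3$ also govern the supremum of white noise over regions of bounded perimeter (Leighton and Shor 1989; Talagrand 2014; Ding and Wirth 2023), and our lower bound uses the same superposition of shallow bumps.

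The main new difficulty is that a general surface has a continuum of level curves, and they must be approximated jointly without losing a logarithm. We overcome it by using the fact that level curves do not cross. The same argument gives, for wedgelets, a strict improvement of the rate obtained for Haar approximation by Cohen, DeVore, Petrushev and Xu (1999).

The procedure is defined in Section 2, and its penalty is chosen in Section 3. Section 4 states the results and Section 5 contains some remarks. The upper and lower bounds are proved in Appendices A and B. Unless stated otherwise, $C$ and $c$ are positive absolute constants and $\|\cdot\|$ is the $L^2$ norm.

## 2 The Jump-Preserving Surface Fitting Procedure

A dyadic square $Q\subset\Omega$ of generation $j(Q)\ge0$ has side $\ell=\ell(Q)=2^{-j(Q)}$ and center $c_Q$. Its four quadrants are its *children*. Let $B_Q$ be the closed disc with center $c_Q$ and radius $100\ell$, and let $3Q$ be the concentric square of side $3\ell$. Squares are taken closed when we ask whether they meet a set. Elsewhere their boundaries are ignored.

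A *label* is a triple $R=(Q,s,h)$. Here $s\in\{1,\frac12,\frac14,\dots\}$ is the *aspect*. The function $h$ is either the constant $0$, the constant $1$, or the indicator of a half-plane

$$\{x:(x-c_Q)\cdot(\cos\phi,\sin\phi)>y\},$$

where $\phi\in[0,2\pi)$ is a multiple of $s/1000$, $y$ is a multiple of $s\ell/1000$, and $|y|\le2\ell$. In the last case the boundary of the half-plane is called the *line* of the label. A label thus describes a possible piece of a level curve in $Q$, with accuracy $s\ell$.

A label $(Q',s',h')$ is a *successor* of $(Q,s,h)$ if $Q'$ is a child of $Q$, $s'/s\in\{\frac12,1,2\}$, and

$$\mathrm{area}\big(\{h\ne h'\}\cap B_{Q'}\big)\le 2\cdot10^4\,s\,\ell(Q)^2. \tag{2.1}$$

By Lemma A.1 below, a label has at most $C$ successors. The *wedges* of $(Q,s,h)$ are the functions $1_{Q'}$ and $h1_{Q'}$ for the children $Q'$ of $Q$, together with the functions $h'1_{Q'}$ for all its successors.

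Let $F$ be a finite set of labels. Its *seeds* are the members that are not successors of any other member. We call $F$ *admissible* if every seed has the form $(Q,1,0)$. Its cost is

$$c(F)=|F|+\sum_{\text{seeds }(Q,1,0)}j(Q).$$

Let $X_F$ be the linear span of the products of affine functions with wedges of labels in $F$. Then $\dim X_F\le C\,c(F)$. Several labels in $F$ may share a square, so one square may contain several jumps.

The procedure can be summarized as follows.

- For each admissible $F$, fit a function in $X_F$ by least squares, and let $RSS(F)$ be the residual sum of squares.
- Choose $\widehat F$ to minimize $RSS(F)+\kappa\sigma^2c(F)$, where $\kappa$ is the absolute constant of Section 3.
- Let $\widehat f$ be the fit corresponding to $\widehat F$.

The empty set is admissible, and only finitely many sets have cost below a given bound. So the minimum exists.

## 3 Parameter Selection

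The only parameter is $\kappa$, and it does not depend on the surface. Define

$$\mathcal K_k(f)=\inf_{F\text{ admissible}}\ \inf_{g\in X_F}\big\{\|f-g\|^2+4^{-k}c(F)\big\}.$$

The following is a standard model selection bound (cf. Birgé and Massart 2001).

**Proposition 3.1** There is an absolute constant $\kappa$ such that, for $f\in L^2(\Omega)$, $n\ge2$ and $k=\lceil\log_2n\rceil$,

$$\mathrm{MSE}_n(\widehat f,f)\le C(1+\sigma^2)\{\mathcal K_k(f)+4^{-k}\}.$$

**Proof** An admissible set can be encoded by listing its seeds, with $O(1+j(Q))$ bits each, and then recording which successors of each label belong to it. Hence at most $e^{Cm}$ admissible sets have cost $m$.

Fix $F$ and $g\in X_F$, condition on the shift, and let $|\cdot|$ be the Euclidean norm over the design points. Let $P_{F'}$ be the projection onto the restriction of $X_F+X_{F'}$ to the design. A projection $P$ of rank $d$ satisfies $E\exp(|P\epsilon|^2/4\sigma^2)\le2^{d/2}$. Therefore, for a large absolute $\kappa$, the variable

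$$T=\sup_{F'}\Big\{\sigma^{-2}|P_{F'}\epsilon|^2-\frac\kappa4\big(c(F')+c(F)\big)\Big\}$$

satisfies $Ee^{T/4}\le2$, and so $ET\le3$. By the definition of $\widehat f$,

$$|\widehat f-f|^2+\kappa\sigma^2c(\widehat F)\le|g-f|^2+\kappa\sigma^2c(F)+2\langle\epsilon,\widehat f-g\rangle .$$

The last term is at most $4|P_{\widehat F}\epsilon|^2+\frac12|\widehat f-f|^2+\frac12|g-f|^2$. It follows that

$$E|\widehat f-f|^2\le3|g-f|^2+4\kappa\sigma^2c(F)+24\sigma^2 .$$

Finally, the mean of $n^{-2}|g-f|^2$ over the shift is $\|g-f\|^2$. ∎

## 4 Accuracy Of The Fitted Surface

Throughout, $\widehat f$ is the estimator of Section 2. Sequences are indexed by $k\ge1$ unless stated otherwise, and $\|\cdot\|_p$ is their $\ell^p$ norm.

### 4.1 Finitely many jump location curves

**Theorem 4.1** Let $f=\sum_{i=1}^mf_i1_{E_i}$, where $f_i\in C^2(\mathbb R^2)$ and each $E_i$ is the interior of a rectifiable Jordan curve in $\Omega$. Then there is a sequence $A\in\ell^4$, depending on $f$ and $\sigma$, such that $n\,\mathrm{MSE}_n(\widehat f,f)\le A_{\lceil\log_2n\rceil}$ for all $n\ge2$. In particular,

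$$\mathrm{MSE}_n(\widehat f,f)=o(1/n)\qquad\text{and}\qquad\sum_{k\ge1}\big(2^k\,\mathrm{MSE}_{2^k}(\widehat f,f)\big)^4<\infty .$$

The regions may overlap. Corners, cusps, crossings and tangencies are all allowed, and the jump sizes need not be bounded away from zero.

### 4.2 Surfaces of bounded variation

**Theorem 4.2** Let $|f|\le1$ and $V(f)<\infty$. There are nonnegative sequences $A$ and $B$ with

$$\|A\|_4+\|B\|_1\le C(1+\sigma^2)(1+V(f))$$

such that, for all $n\ge2$ and $k=\lceil\log_2n\rceil$,

$$n\,\mathrm{MSE}_n(\widehat f,f)\le A_k+\sqrt k\,B_k .$$

Consequently, $k^{1/4}2^k\,\mathrm{MSE}_{2^k}(\widehat f,f)\to0$ along a set of $k$ of density one.

The term $A_k$ comes from the roughness of the level curves. The term $\sqrt kB_k$ comes from small closed level curves, whose positions have to be found separately.

The deterministic result behind these theorems may be of independent interest. Let $e_M(f)$ be the $L^2$ distance from $f$ to the linear combinations of $M$ indicators of sets of the form (dyadic square) $\cap$ (half-plane).

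**Theorem 4.3** Every $f$ that vanishes outside $\Omega$ and has $V(f)<\infty$ satisfies

$$\sum_{m\ge0}\big(2^{m/2}e_{2^m}(f)\big)^4\le C\,V(f)^4 .$$

Cohen *et al.* (1999) proved the corresponding bound for Haar functions, with a supremum in place of the sum. Theorem 4.3 shows that cutting the squares by lines gives $e_M(f)=o(M^{-1/2})$ for every function of bounded variation.

### 4.3 Comparison with all other procedures

In the next theorem the errors are $N(0,\sigma^2)$, and $\widetilde f$ ranges over all sequences of estimators, one for each $n$.

**Theorem 4.4** (i) Let $V\ge5$. For every nonnegative sequence $w$,

$$\inf_{\widetilde f}\ \sup_{|f|\le1,\ V(f)\le V}\ \sum_{k\ge1}w_k\,2^k\,\mathrm{MSE}_{2^k}(\widetilde f,f)\ \asymp\ \|w\|_{4/3}+\sup_k\sqrt k\,w_k ,$$

with constants depending only on $\sigma$ and $V$. The estimator $\widehat f$ attains this order for all $w$ simultaneously. The lower bound of order $\|w\|_{4/3}$ already holds for indicators of regions under polygonal graphs.

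(ii) For every $\widetilde f$ there is an indicator $f$ of a rectifiable Jordan region, with $V(f)\le5$, such that

$$2^k\,\mathrm{MSE}_{2^k}(\widetilde f,f)\ge c_\sigma\,k^{-1/4}(\log(k+1))^{-1/2}$$

for all $k$ in a set of positive upper density. For this $f$, the series $\sum_k(2^k\mathrm{MSE}_{2^k}(\widetilde f,f))^p$ diverges for every $p<4$.

Putting all the weight on one $k$ gives the worst-case rate $\sqrt{\log n}/n$. Equal weights on $k\le K$ show that the optimal average of $n\,\mathrm{MSE}_n$ over $K$ successive doublings has order $K^{-1/4}$. This is smaller, by a factor of order $K^{3/4}$, than the average of the $K$ separate worst cases.

## 5 Concluding Remarks

We have determined how accurately a fixed jump surface can be fitted at all dyadic sample sizes together, assuming only boundedness and bounded variation. Singular points require no special treatment. The gain over $1/n$ is in general only logarithmic, and Theorem 4.4 shows that no more is available.

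The loss matters: our results concern the design points, and say nothing about locating a JLC between them. If each observation is the average of $f$ over a pixel plus noise, and the loss refers to these averages, then Theorems 4.1 and 4.2 hold without a random shift. One fits pixel averages of functions in $X_F$ and uses Jensen's inequality in the last line of the proof of Proposition 3.1.

Unlike the estimator of Qiu (2004), ours has no closed form, and it requires sub-Gaussian errors with a known scale. We do not know whether a polynomial-time procedure attains the bound of Theorem 4.2.

## Appendix

## A Some Statistical Properties Of The Procedure

### A.1 Successors

Put $s_0=2^{-17}$. A label is *thin* if $s\le s_0$, and *wide* otherwise.

**Lemma A.1** Let $(Q',s',h')$ be a successor of a thin label $(Q,s,h)$. If $h$ is constant, then $h'=h$. Otherwise $h'$ is not constant, and $h'=h$ at all points of $Q'$ farther than $Cs\ell(Q)$ from the line of $h$. Every label has at most $C$ successors.

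**Proof** Write $\ell=\ell(Q)$. The lines of $h$ and $h'$, when they exist, pass within $5\ell(Q')$ of $c_{Q'}$. So a nonconstant one takes each of its values on a part of $B_{Q'}$ of area at least $\ell^2/4$. This exceeds the right side of (2.1). Hence either both functions are the same constant or both are nonconstant.

In the second case, let $\nu,\nu'$ be the unit normals and $y,y'$ the offsets from $c_{Q'}$. Both lines pass through the central part of $B_{Q'}$, so the area in (2.1) is at least $c(\ell^2|\nu-\nu'|+\ell|y-y'|)$. Thus $|\nu-\nu'|\le Cs$ and $|y-y'|\le Cs\ell$. This proves the assertion about $Q'$ and leaves boundedly many choices for $h'$.

For a wide label, the number of all labels on its children with aspect at least $s_0/2$ is bounded. ∎

### A.2 The expansion of one curve

Let $\gamma\subset\Omega$ be a rectifiable Jordan curve with length $|\gamma|$, diameter $D$ and interior $E$. Let $\ell_\gamma$ be the smallest dyadic side length that is at least $D$, with $\ell_\gamma=1$ if $D>1$. Then $|\gamma|\ge2D>\ell_\gamma$.

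A square is *active* if it meets $\gamma$ and has side at most $\ell_\gamma$. The active squares of side $\ell_\gamma$ are the *roots*. There are at most nine of them, and they cover $E$. The active squares form trees below the roots. For an active $Q$, the curve either leaves $3Q$ or lies wholly inside it, so

$$\mathrm{length}(\gamma\cap3Q)\ge\ell(Q). \tag{A.1}$$

Let $\beta(Q)\ell(Q)$ be the half-width of the thinnest strip containing $\gamma\cap B_Q$. The theorem of Jones (1990) states that $\sum_Q\beta(Q)^2\ell(Q)\le C|\gamma|$, the sum being over all dyadic squares of the plane, when $3Q$ is used in place of $B_Q$. Since $B_Q$ lies in the triple of the ancestor of $Q$ seven generations up, the same bound holds for our $\beta$.

Put $t(Q)=1$ for roots. For any other active square, let $t(Q)$ be the smallest power of two that is at least $\min\{1,2\beta(Q)\}$, with $t(Q)=0$ if $\beta(Q)=0$. Define

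$$s(Q)=\max_{Q'}2^{-\mathrm{dist}(Q,Q')}\,t(Q'),$$

where $Q'$ ranges over the tree containing $Q$ and $\mathrm{dist}$ is the distance in that tree. Then $s(Q)$ is an aspect, it equals $1$ at a root, and it changes by a factor of at most two from parent to child.

Going up $i$ generations from $Q'$ and then down $j$ generations reaches at most $4^j$ squares, each of side $2^{i-j}\ell(Q')$. Hence

$$\sum_{Q\text{ active}}s(Q)^2\ell(Q)\le\sum_{Q'}t(Q')^2\ell(Q')\sum_{i,j\ge0}2^{-i-j}\le C|\gamma|. \tag{A.2}$$

We now give each active $Q$ a label $(Q,s(Q),h_Q)$. If $s(Q)=1$, take $h_Q=0$. If $s=s(Q)<1$, then $\gamma\cap B_Q$ lies in a strip of half-width $s\ell/2$, and $1_E$ is constant on each of the two sides of this strip in $B_Q$. If the two values agree, let $h_Q$ be that constant. If they differ, let $h_Q$ be the indicator of the side with value $1$, after rounding the normal and offset of the central line to those allowed in Section 2. The rounding changes signed distances on $B_Q$ by less than $s\ell/2$. So the following holds.

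**(P)** If $s(Q)<1$, there is a strip $\Sigma$ of half-width $s(Q)\ell(Q)$ that contains $\gamma\cap B_Q$, and $1_E=h_Q$ on $B_Q\setminus\Sigma$. If $h_Q$ is not constant, $\Sigma$ is centered on its line.

The label of an active child is a successor of the label of its parent. Indeed, (2.1) follows from (P) if both aspects are below $1$, and it is trivial otherwise.

On an inactive square $Q$ of side at most $\ell_\gamma$, let $h_Q$ be the constant value of $1_E$. Every point off $\gamma$ lies in only finitely many active squares. Telescoping gives, almost everywhere,

$$1_E=\sum_{Q\text{ active}}\psi_Q^\gamma,\qquad \psi^\gamma_Q=\sum_{Q'\text{ child of }Q}(h_{Q'}-h_Q)1_{Q'}. \tag{A.3}$$

If $R$ is the label of $Q$, then $\psi_Q^\gamma$ is a linear combination of the wedges of $R$. By (P) and Lemma A.1,

$$|\psi_Q^\gamma|\le1_{S(R)},\qquad \mathrm{area}\,S(R)\le Cs\ell^2, \tag{A.4}$$

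where $S(R)$ depends on $R$ only:

- $S(R)=Q$ if $R$ is wide;
- $S(R)$ is empty if $R$ is thin and $h$ is constant;
- otherwise $S(R)$ is the part of $Q$ within $Cs\ell$ of the line of $R$.

### A.3 Families of disjoint curves

Let $\mathcal C$ be a finite family of pairwise disjoint rectifiable Jordan curves in $\Omega$. Give each curve the weight $\eta>0$, and put $V=\eta\sum_{\gamma\in\mathcal C}|\gamma|$. For a label $R=(Q,s,h)$, let $\mathcal C(R)$ be the set of curves that give this label to $Q$. We say that these curves *use* $R$. Define

$$d(R)=\eta\,\#\mathcal C(R),\qquad a(R)=d(R)\,s^{1/2}\ell(Q).$$

**Lemma A.2** Fix $Q$, $s$, a constant $C'\ge1$, and a point $x$ with $|x-c_Q|\le10\ell(Q)$. The number of used labels $(Q,s,h)$ that are wide, or have constant $h$, or have a line passing within $C's\ell(Q)$ of $x$, is bounded in terms of $C'$ only.

**Proof** Only thin labels with a line need to be counted. Two such labels are used by different curves. The interiors $E,E'$ of these curves are nested or disjoint, so $(1_E,1_{E'})$ cannot take all four possible values.

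Let $\phi\in[0,\pi/2]$ be the angle between the two lines, and suppose that $\sin\phi\ge2C's$. Then the lines cross within $\ell$ of $x$. Take the four points on the bisectors at distance $50\ell$ from the crossing. They lie in $B_Q$ and outside both strips. By (P), all four values of $(1_E,1_{E'})$ occur at these points, a contradiction.

Hence all the lines have directions within $O(C's)$ of one direction. For each direction there are $O(C')$ possible offsets. ∎

**Lemma A.3** Let $R=(Q,s,h)$ be a label, let $j\ge1$, and fix an aspect $s'\ge2^{-j}s$. The curves in $\mathcal C(R)$ use at most $C$ labels $(Q',s',h')$ with $\ell(Q')=2^j\ell(Q)$ and $3Q'\cap3Q\ne\emptyset$.

**Proof** Write $\ell=\ell(Q)$ and $\ell'=2^j\ell$, so that $s\ell\le s'\ell'$. There are boundedly many squares $Q'$, and $B_Q\subset B_{Q'}$ for each of them. We need only count thin labels $(Q',s',h')$ with a line.

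If $R$ is thin and has a line, let $x_R$ be the point of that line nearest to $c_Q$. Otherwise let $x_R=c_Q$. We claim that any $\gamma\in\mathcal C(R)$ using $(Q',s',h')$ passes within $Cs'\ell'$ of $x_R$. There are three cases.

1. If $R$ is thin with a line, then by (P) the curve meets the normal segment through $x_R$ of half-length $2s\ell$.
2. If $R$ is wide, the curve meets $Q$, and $\ell\le s\ell/s_0$.
3. If $R$ is thin with constant $h$, the curve meets $Q$, and we show that $\ell\le s'\ell'$. If not, the strip of $(Q',s',h')$ has half-width below $\ell$, and its central line passes within $2\ell$ of $c_Q$. Then $1_E$ takes each of its values on a part of $B_Q$ of area at least $\ell^2$. This contradicts (P) for $R$.

By the claim and (P), the line of $h'$ passes within $Cs'\ell'$ of $x_R$. Lemma A.2 now applies to $Q'$. ∎

Let $N_s(x)$ be the number of labels of aspect $s$ with $a(R)>x$, and put

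$$\rho(x)=\Big(\sum_s\big(xN_s(x)\big)^{1/2}\Big)^2 .$$

In particular, at most $\rho(x)/x$ labels have $a(R)>x$.

**Lemma A.4** We have $xN_s(x)\le Cs^{1/2}V$ for all $s$ and $x>0$. Moreover, $\sum_{k\in\mathbb Z}\rho(2^{-k})^4\le CV^4$.

**Proof** Fix $s$ and $\tau>0$. Let $\mathcal G$ be the set of labels of aspect $s$ with $\tau<d(R)\ell(Q)\le2\tau$ and with generation in a fixed residue class modulo $j_0$. The absolute constant $j_0$ is chosen below. We show that $|\mathcal G|\le CV/\tau$.

For $R\in\mathcal G$ with square $Q$ of side $\ell$, remove from $\mathcal C(R)$ every curve that also uses a label of $\mathcal G$ on a larger square $Q'$ with $3Q'\cap3Q\neq\emptyset$. Call the remaining set $\mathcal C^\circ(R)$. A label of $\mathcal G$ on a square of side $2^j\ell$ has weight at most $2\tau/(2^j\ell)$. By Lemma A.3, the removed weight is at most

$$\sum_{j\ge j_0}C\,\frac{2\tau}{2^j\ell}\le\frac\tau{2\ell}$$

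when $j_0$ is large. Hence $\eta\,\ell\,\#\mathcal C^\circ(R)\ge\tau/2$.

Now fix $\gamma$, and consider the labels $R\in\mathcal G$ with $\gamma\in\mathcal C^\circ(R)$. Their squares are distinct. The triples of these squares are disjoint when the sizes differ, and have bounded overlap when the sizes agree. By (A.1), their sides add up to at most $C|\gamma|$. Summing over $\gamma$ gives $|\mathcal G|\tau/2\le CV$.

Summing this bound over the residue classes and over $\tau=2^ixs^{-1/2}$, $i\ge0$, proves the first assertion.

For the second, put $\Delta(x)=\sum_ss^{3/2}xN_s(x)$. By (A.2),

$$\sum_{k\in\mathbb Z}\Delta(2^{-k})\le2\sum_Rs^{3/2}a(R)=2\eta\sum_{\gamma}\sum_{Q\text{ active}}s(Q)^2\ell(Q)\le CV. \tag{A.5}$$

We also have $xN_s(x)\le\min\{Cs^{1/2}V,\ s^{-3/2}\Delta(x)\}$. Take square roots and sum over dyadic $s$, splitting the sum at $s^2=\Delta(x)/V$. Both parts are geometric series, and we obtain

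$$\rho(x)\le CV^{3/4}\Delta(x)^{1/4}.$$

Raising this to the fourth power and using (A.5) completes the proof. ∎

Next let $\mathcal C'\subset\mathcal C$, and let $u=\eta\sum_{\gamma\in\mathcal C'}\pm1_{E_\gamma}$ with arbitrary signs, where $E_\gamma$ is the interior of $\gamma$. Grouping the terms of (A.3) by label gives $u=\sum_Rg_R$. Each $g_R$ is a linear combination of the wedges of $R$.

**Proposition A.5** There is a sequence $(A_k)_{k\in\mathbb Z}$ with $\|A\|_4\le CV$, not depending on $\mathcal C'$ or the signs, with the following property. For every $k$ there is an admissible $F$, whose seeds are root labels of curves in $\mathcal C'$, such that

$$|F|\le2^kA_k,\qquad\Big\|\sum_{R\notin F}|g_R|\Big\|^2\le2^{-k}A_k .$$

**Proof** Put $\delta=2^{-k}$. Let $d'\le d$ and $a'\le a$ be the weights computed from $\mathcal C'$.

*Construction of $F$.* Let $R=(Q,s,h)$ have $a'(R)>\delta$. A curve of $\mathcal C'$ using $R$ gives labels $R_1,R_2,\dots$ to the successive ancestors of $Q$, up to a root. The aspect of $R_j$ lies between $2^{-j}s$ and $2^js$. By Lemma A.3, these curves produce at most $Cj$ different labels $R_j$ for each $j$.

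Consequently, the curves for which $d'(R_j)<cj^{-3}d'(R)$ for some $j$ have total weight at most $\sum_jCj\cdot cj^{-3}d'(R)$. This is less than $d'(R)$ if $c$ is small. We may therefore choose a curve with $d'(R_j)\ge cj^{-3}d'(R)$ for all $j$. Along it,

$$a(R_j)\ge cj^{-3}d'(R)\,(2^{-j}s)^{1/2}\,2^j\ell(Q)=cj^{-3}2^{j/2}a'(R)>2^{-k_0}\delta,$$

where $k_0\ge0$ is an absolute integer.

Let $F$ consist of all $R$ with $a'(R)>\delta$, together with their chosen chains. Then $F$ is admissible, its seeds are root labels, and

$$|F|\le2^{k+k_0}\rho(2^{-k-k_0}).$$

*The remainder.* By (A.4), $|g_R|\le d'(R)1_{S(R)}$. Every $R\notin F$ has $a'(R)\le\delta$. Fix $s$ and $x=2^{-i}\delta$ with $i\ge0$, and consider the labels of aspect $s$ with $x/2<a'(R)\le x$. There are at most $N_s(x/2)$ of them.

By Lemma A.2, a point lies in $S(R)$ for at most $C$ of these labels in each generation. Also, $d'(R)$ is within a factor of two of $xs^{-1/2}2^{j(Q)}$, which grows geometrically with the generation. At each point, the sum of the terms $d'(R)1_{S(R)}$ is therefore at most $C$ times its largest term. Hence, summing over this group,

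$$\Big\|\sum d'(R)1_{S(R)}\Big\|^2\le C\sum d'(R)^2\,\mathrm{area}\,S(R)\le Cx^2N_s(x/2). \tag{A.6}$$

The triangle inequality over $s$ and $i$ gives

$$\Big\|\sum_{R\notin F}|g_R|\Big\|\le C\sum_{i\ge0}\big(2^{-i}\delta\,\rho(2^{-k-i-1})\big)^{1/2}.$$

By the Cauchy–Schwarz inequality, both assertions hold with

$$A_k=C\rho(2^{-k-k_0})+C\sum_{i\ge0}2^{-i/2}\rho(2^{-k-i-1}).$$

Lemma A.4 gives $\|A\|_4\le CV$. ∎

### A.4 Proofs of Theorems 4.1–4.3

**Proof of Theorem 4.1** A union of admissible sets is admissible, and its cost is at most the sum of their costs. So $\mathcal K_k(f+f')\le2\mathcal K_k(f)+2\mathcal K_k(f')$, and it suffices to treat one term $f_11_E$. Let $\gamma=\partial E$. Constants in this proof may depend on $f_1$ and $\gamma$, and we may assume that $k$ is large.

Apply Proposition A.5 to the single curve $\gamma$ with $\eta=1$. Put $j_1=\lceil k/3\rceil$. Enlarge $F$ by all labels of $\gamma$ of generation below $j_1$, and by all labels $(Q,1,0)$ of generation below $j_1$. The enlarged set $F'$ is admissible, with the single seed $(\Omega,1,0)$, and

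$$c(F')\le2^kA_k+C4^{j_1}.$$

Let $g=\sum_{R\in F'}g_R$, so that $\|1_E-g\|^2\le2^{-k}A_k$. Let $\bar f$ equal the linear Taylor polynomial of $f_1$ on each square of generation $j_1$. Then $\sup_\Omega|f_1-\bar f|\le C4^{-j_1}$.

We check that $\bar fg\in X_{F'}$. The terms of $g$ of generation below $j_1$ add up to $\sum_{j(Q)=j_1}h_Q1_Q$, and each nonzero summand is a wedge of a label in $F'$. Every other term is a combination of wedges that lie in one square of generation $j_1$. In both cases $\bar f$ is affine on the support of the wedge. Therefore

$$\mathcal K_k(f_11_E)\le C\big(2^{-k}A_k+2^{-4k/3}\big).$$

Proposition 3.1 finishes the proof. ∎

**Reduction to finitely many curves** Let $f$ vanish outside $\Omega$ and have $V(f)<\infty$. Then $f\in L^2$. Shrinking $f$ toward the center of $\Omega$ and mollifying gives smooth functions $v$, compactly supported in the interior of $\Omega$, which tend to $f$ in $L^2$. They satisfy $V(v)\le V(f)$ and $\sup|v|\le\sup|f|$.

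Fix such a $v$ and $\eta\in(0,1]$. By Sard's theorem and the coarea formula, there is $\theta\in(0,1)$ such that all the levels $\lambda_i=(i+\theta)\eta$, $i\in\mathbb Z$, are regular and $\eta\sum_i\mathrm{length}\{v=\lambda_i\}\le V(v)$. Put

$$u=\eta\sum_{\lambda_i>0}1\{v>\lambda_i\}-\eta\sum_{\lambda_i<0}1\{v<\lambda_i\}. \tag{A.7}$$

Then $|u-v|\le\eta$. Also $u=\eta\sum_{\gamma\in\mathcal C}\pm1_{E_\gamma}$, where $\mathcal C$ is the finite family of components of these level sets. They are disjoint smooth Jordan curves. Thus $f$ is an $L^2$ limit of functions (A.7) with $V\le V(f)$.

**Proof of Theorem 4.2** We first bound $\mathcal K_k(u)$ for $u$ as in (A.7), with $|v|\le1$. Choose one root $Q_\gamma$ of each curve, so that $E_\gamma\subset3Q_\gamma$. Define

$$m(Q)=\eta\,\ell(Q)\,\#\{\gamma:Q_\gamma=Q\},\qquad H(y)=y\,\#\{Q:m(Q)>y\}.$$

Since $\ell_\gamma\le|\gamma|$, we have $\sum_Qm(Q)\le V$, and hence $\sum_{i\in\mathbb Z}H(2^{-i})\le2V$.

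Fix $k\ge1$ and put $y=2^{-i(k)}$, where $i(k)=k-\lfloor\frac12\log_2k\rfloor$. Then $y\asymp\sqrt k\,2^{-k}$. Split $u=u_1+u_2+u_3$ according to three groups of curves.

*Curves with $\ell_\gamma<4^{-k}$.* At a given level, the curves surrounding a point are nested and alternate in sign. Those in this group are the innermost ones. So each level contributes at most $\eta$ to $|u_1|$, and $|u_1|\le3$. Moreover, $\int|u_1|\le\eta\sum\ell_\gamma^2\le4^{-k}V$, the sum being over this group. Hence $\|u_1\|^2\le3\cdot4^{-k}V$.

*The other curves with $m(Q_\gamma)\le y$.* Here

$$|u_2|\le\sum_{m(Q)\le y}\frac{m(Q)}{\ell(Q)}\,1_{3Q}.$$

Group the squares by the condition $x/2<m(Q)\le x$, where $x=2^{-i}y$ and $i\ge0$. The triples of one generation have bounded overlap, and the heights grow geometrically with the generation. As in (A.6), each group has squared norm at most $CxH(x/2)$. Therefore

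$$\|u_2\|^2\le Cy\sum_{i\ge0}2^{-i/2}H(2^{-i-1}y).$$

*The remaining curves.* Apply Proposition A.5 to this subfamily. Each seed has generation at most $2k$, and lies within two squares of a square $Q$ of the same size with $m(Q)>y$. So there are at most $CH(y)/y$ seeds, and

$$4^{-k}c(F)\le2^{-k}A_k+C4^{-k}kH(y)/y\le2^{-k}\big(A_k+C\sqrt k\,H(y)\big).$$

The squared distance from $u_3$ to $X_F$ is at most $2^{-k}A_k$.

Together these estimates give

$$2^k\mathcal K_k(u)\le C(A_k+\sqrt k\,B_k),\qquad B_k=2^{-k}V+\sum_{i\ge0}2^{-i/2}H(2^{-i(k)-i}).$$

The map $k\mapsto i(k)$ is at most two-to-one, so $\|B\|_1\le CV$.

Now let $u\to f$ in $L^2$. The functional $\mathcal K_k^{1/2}$ is 1-Lipschitz on $L^2$. Along a subsequence, the sequences $A$ and $B$ converge term by term, and their limits obey the same norm bounds by Fatou's lemma. So the inequality holds for $f$, and Proposition 3.1 gives the stated bound on the MSE.

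Finally, fix $\zeta>0$. The number of $k\in(K/2,K]$ with $k^{1/4}A_k>\zeta$ or $k^{3/4}B_k>\zeta$ is at most

$$K\sum_{k>K/2}\big(\zeta^{-4}A_k^4+\zeta^{-1}B_k\big)=o(K).$$

Letting $\zeta$ decrease slowly to zero gives convergence along a set of density one. ∎

**Proof of Theorem 4.3** Since $e_M$ is 1-Lipschitz on $L^2$, Fatou's lemma reduces the claim to functions $u$ of the form (A.7). For these, Proposition A.5 gives

$$\inf_{M\ge0}\{e_M(u)^2+4^{-k}M\}\le C2^{-k}A_k,\qquad k\in\mathbb Z .$$

For each $m$ with $e_{2^m}(u)>0$, choose $k$ so that $2^{-k}\le2^{-m/2}e_{2^m}(u)<2^{1-k}$. Considering $M\le2^m$ and $M>2^m$ separately shows that the infimum is at least $2^m4^{-k}$. Hence

$$2^{m/2}e_{2^m}(u)\le2^{m+1-k}\le CA_k .$$

The quantity $2^{-m/2}e_{2^m}(u)$ decreases by a factor of at least $\sqrt2$ at each step, so each $k$ is chosen at most twice. Summing fourth powers proves the theorem. ∎

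## B Proof Of Theorem 4.4

The upper bound in (i) follows from Theorem 4.2 and Hölder's inequality. The lower bounds use two priors. We write $c_\sigma$ for positive constants depending only on $\sigma$.

**One rough curve.** Let $(a_k)$ be nonnegative with $\|a\|_4\le1$. Let $r_k$ be the smallest power of two that is at least $\max\{a_k,2^{-k}\}$. Then $2^{-k}\le r_k\le1$ and $\sum_kr_k^4<18$.

Divide $[0,1]$ into $2^kr_k$ intervals $I_{ki}$ of length $\ell_k=2^{-k}/r_k$. Let $\Lambda_{ki}$ be the tent function on $I_{ki}$ with slopes $\pm1$. Take independent fair signs $\omega_{ki}$, and an independent $\alpha$ uniform on $[0,\frac14]$. Define

$$g(x)=\frac14+\alpha x+\frac14\sum_{k,i}r_k^2\,\omega_{ki}\Lambda_{ki}(x),\qquad f(x,y)=1\{y<g(x)\}\ \text{ on }\Omega .$$

Since $\sum_kr_k^2\ell_k\le1$, we have $\frac18\le g\le\frac58$.

The derivatives of the tents are Haar functions. Layers with the same $\ell_k$ have distinct dyadic values of $r_k$, so their values of $r_k^2$ add up to at most $\frac43$ of the largest. By orthogonality,

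$$\int_0^1(g'-\alpha)^2\le\frac1{16}\cdot\frac{16}9\sum_kr_k^4\le2 .$$

Thus $f$ is the indicator of a rectifiable Jordan region with $V(f)\le5$. If $a$ has finite support, then $\ell_k=1$ for large $k$, and $g$ is polygonal.

Fix $n=2^k$. Changing $\omega_{ki}$ changes $f$ on a set $G_{ki}$ that lies above $I_{ki}$ and does not depend on $\omega_{ki}$. Its vertical thickness is $r_k^2\Lambda_{ki}/2\le r_k/(4n)$, and its area is $1/(8n^2)$. Let $X$ be the number of design points in $G_{ki}$. Averaging over the shift gives $EX=\frac18$.

To bound the second moment, condition on $U_1$ and the signs. There are $1/r_k$ columns of the design above $I_{ki}$, and each contains at most one point of $G_{ki}$. Column $l$ contains one exactly when $U_2+n\alpha x_l$, modulo one, falls in a fixed interval of some length $p_l\le r_k/4$. For $l\ne l'$, the variable $\alpha(l-l')$ modulo one has density at most $5$, and $U_2$ is uniform. So both columns contain a point with probability at most $5p_lp_{l'}$. Hence $EX(X-1)\le\frac5{16}$, and

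$$P(1\le X\le4)\ge\frac{(EX)^2}{EX^2}-\frac{EX(X-1)}{20}\ge\frac1{28}-\frac1{64}>\frac1{60}.$$

Now condition on the shift, on $\alpha$, and on all signs except $\omega_{ki}$. On the event $1\le X\le4$, the two possible mean vectors are at Euclidean distance at most $2$. Every test between them has average error probability at least $\Phi(-1/\sigma)$, where $\Phi$ is the standard normal distribution function. Apply this to the test that compares $\widetilde f$ with $\frac12$ at one design point of $G_{ki}$. If $L_{ki}$ is the sum of squared errors of $\widetilde f$ at the design points in $G_{ki}$, we obtain

$$P(L_{ki}\ge\tfrac14)\ge\Phi(-1/\sigma)/60 .$$

Define

$$Y_k=(2^kr_k)^{-1}\sum_iP(L_{ki}\ge\tfrac14\mid\alpha,\omega).$$

The sets $G_{ki}$ are disjoint for fixed $k$. Therefore, for all $k$,

$$0\le Y_k\le1,\qquad EY_k\ge c_\sigma,\qquad 2^k\,\mathrm{MSE}_{2^k}(\widetilde f,f)\ge a_kY_k/4. \tag{B.1}$$

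By (B.1), the supremum in (i) is at least $c_\sigma\sum_kw_ka_k$. Maximizing over finitely supported $a$ with $\|a\|_4\le1$ gives the lower bound $c_\sigma\|w\|_{4/3}$, using polygonal graphs only.

For (ii), take $a_k=c\,k^{-1/4}(\log(k+1))^{-1/2}$, with $c$ so small that $\|a\|_4\le1$. By the reverse Fatou lemma,

$$E\limsup_{K\to\infty}\frac1K\sum_{k\le K}Y_k\ge c_\sigma .$$

So for some value of $(\alpha,\omega)$, the inequality $Y_k\ge c_\sigma/2$ holds on a set of positive upper density. By (B.1), this proves the first statement of (ii). The second follows because $\sum1/k$ diverges over any set of positive upper density.

**Many specks.** It remains to obtain the term $\sup_k\sqrt k\,w_k$ in (i). Bounded values of $k$ are covered by the term $\|w\|_{4/3}$, so let $k$ be large in terms of $\sigma$. Put $n=2^k$, $q=\lfloor\sigma\sqrt k/4\rfloor\ge1$ and $M=\lfloor n/q\rfloor$. Then $\log M\ge k/2$.

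Place in $\Omega$ an $M\times M$ array of squares of side $q/n$, each containing $q^2$ design points. Choose one square uniformly in each row, independently, and let $f$ be the indicator of the union of the chosen squares. Then $V(f)\le4Mq/n\le4$.

Two choices in one row give mean vectors at squared distance $2q^2$, and Kullback–Leibler divergence $q^2/\sigma^2\le k/16$. By Fano's inequality, any rule misidentifies the square in a given row with probability at least $\frac12$. Apply this to the rule that picks the choice nearest to $\widetilde f$. The expected sum of squared errors in each row is then at least $q^2/4$. The average of $\mathrm{MSE}_n(\widetilde f,f)$ under this prior is thus at least

$$\frac{Mq^2}{4n^2}\ge c_\sigma\frac{\sqrt k}n .$$

So the supremum in (i) is at least $c_\sigma\sqrt k\,w_k$, which completes the proof. ∎
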